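# Endpoint leakage of gamma kernel and low-degree density estimators under $L^p$ loss when the upper endpoint is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ouimet (2026) proved that Chen's gamma kernel density estimator attains the rate $n^{-\beta/(2\beta+1)}$ under $L^p$ loss, for a range of pairs $(p,\beta)$, if the target joins zero with full $\beta$-Hölder smoothness at its upper endpoint. This paper determines how far that condition can be relaxed when the endpoint $\tau\in[1/2,1]$ is unknown. The targets are the densities $g(x)(\tau-x)_+^\gamma$, with $\gamma\ge0$ fixed and $g$ in a sufficiently large $\beta$-Hölder ball, and $1\le p<\infty$. An estimator has degree at most $k$ if it is a sum of terms that each involve at most $k$ observations; kernel estimators with nonrandom bandwidths have degree one. We show that degree $n^{o(1)}$ suffices for the rate $n^{-\beta/(2\beta+1)}$ if and only if $\gamma\ge\beta-1/p$. For a jump ($\gamma=0$), the best maximal risk at degree $k$ has the exact order
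$$n^{-\beta/(2\beta+1)}+n^{-1/p}+n^{-1/(p+2)}k^{-2(p+1)/(p+2)},$$
uniformly in $1\le k\le n$.

## 1. Introduction

### 1.1 Overview

Consider an iid sample $X_1,\dots,X_n$ from a density $f$ on $[0,\infty)$. The gamma kernel estimator of Chen (2000) avoids boundary bias at the origin by letting the kernel change shape with the evaluation point. Ouimet (2026) studied its maximal $L^p$ risk, following work on beta and Dirichlet kernels by Bertin and Klutchnikoff (2011) and Bertin et al. (2023). In that study the support has a finite upper endpoint which the estimator ignores, and the target must meet zero there with full smoothness. Remark 2 of that paper observes that a jump would cause a leakage bias, but does not derive the resulting risk. Its Section 6 asks for risk bounds with an unknown endpoint, and anticipates that other half-line kernels also need the matching condition.

Parts of the picture are classical. A jump slows the mean integrated squared error of convolution kernel estimators to $n^{-1/2}$ (van Eeden, 1985; Cline and Hart, 1991). Under conditions on the kernel, these estimators miss the minimax $L^p$ rate on an interval when $\beta>1/p$ (Bertin et al., 2019). The inferiority of linear methods is known for Besov balls (Donoho et al., 1996) and for images with edges (Korostelev and Tsybakov, 1993). On the other hand, a jump can be located to within order $1/n$ (Ibragimov and Has'minskii, 1981), and wavelet thresholding copes with piecewise smooth densities (Hall and Patil, 1995).

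These results contrast linear estimators with unrestricted ones. They do not say how far from linear an estimator must be in order to remove the leakage. We measure this by the degree, the largest number of observations that interact in one term. The same restriction is used as a model of efficient computation in high-dimensional Bayesian estimation (Schramm and Wein, 2022).

### 1.2 Contributions

Suppose that $f$ vanishes like $(\tau-x)^\gamma$ at an unknown endpoint. The matching condition of Ouimet (2026) then reads $\gamma\ge\beta$. For a sufficiently large Hölder radius, we prove that it can be relaxed to $\gamma\ge\beta-1/p$ for a suitable linear estimator, and no further for any estimator of degree $n^{o(1)}$ (Theorem 1 and Proposition 1). For $\gamma=0$, we find the exact order of the best risk at every degree (Theorem 2). The orders at $k=1$ and $k=n$ are those that the literature above suggests. The dependence on $k$ is, to our knowledge, new.

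Several ingredients have known sources. Markov's inequality was used to bound degrees from below by Nisan and Szegedy (1994). Chebyshev polynomials were used to separate zero from small probabilities by Wu and Yang (2019). The boundedness of products $\prod_j(1+ia_j)$ when $\sum_j a_j^2$ is bounded was exploited by Salem and Zygmund (1947). Our main new step is a two-parameter complex perturbation of the sampling density, which gives the sharp power of $k$ for every $p\ge1$, including $p=1$.

### 1.3 Outline

Section 2 fixes the notation and Section 3 describes the estimators covered. The results are stated in Section 4, illustrated in Section 5 and discussed in Section 6. Section 7 contains the proofs, apart from three lemmas proved in Appendix A.

## 2. Definitions and notation

The gamma kernel estimator with bandwidth $b>0$ is
$$\hat f_{n,b}(x)=\frac1n\sum_{i=1}^n\frac{X_i^{x/b}e^{-X_i/b}}{b^{x/b+1}\Gamma(x/b+1)},\qquad x\ge0.$$

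Fix $p\in[1,\infty)$, $\beta>0$ and $\gamma\ge0$, and put
$$m=\lceil\beta\rceil-1,\qquad J=\lceil\gamma\rceil+1,\qquad s=\gamma+1/p,\qquad \sigma=\min(\beta,s).$$
Let $\mathcal H(\beta,L)$ consist of the functions $g$ on $(0,\infty)$ with $|g^{(j)}|\le L$ for $0\le j\le m$ and $|g^{(m)}(x)-g^{(m)}(y)|\le L|x-y|^{\beta-m}$. The class $\Sigma(\beta,L)$ of Ouimet (2026) consists of the densities in $\mathcal H(\beta,L)$ supported on $[0,1]$. With $e_\tau(x)=(\tau-x)^\gamma\mathbf 1_{[0,\tau)}(x)$, define
$$\Sigma_\gamma(\beta,L)=\{\text{densities } f=g\,e_\tau:\ g\in\mathcal H(\beta,L),\ \tau\in[1/2,1]\}.$$
If $\gamma\ge\beta$, this class lies in $\Sigma(\beta,L')$ for some $L'$. If $\gamma=0$, it is, up to the value of $L$, the class $\Sigma^\circ(\beta,L)$ of Remark 2 in Ouimet (2026) with the endpoint left free.

An estimator has *degree at most $k$* if
$$f_n(x)=\sum_{S\subseteq\{1,\dots,n\},\ |S|\le k}H_S\big(x;(X_i)_{i\in S}\big)$$
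for real measurable functions $H_S$. These may depend on $n$ and on the class, and are otherwise arbitrary. Set
$$R_n(f_n,\mathcal F)=\sup_{f\in\mathcal F}\{\mathsf E_f\|f_n-f\|_p^p\}^{1/p},\qquad r_{n,k}(\mathcal F)=\inf_{\deg f_n\le k}R_n(f_n,\mathcal F),$$
where $\|\cdot\|_p$ is the norm of $L^p[0,\infty)$. Then $r_n=r_{n,n}$ is the usual minimax risk.

For large $L$, one has $r_n\{\Sigma(\beta,L)\}\asymp n^{-\beta/(2\beta+1)}$; see Ibragimov and Has'minskii (1981) and Section 4 of Ouimet (2026). Taking $\tau=1$ shows that $\Sigma_\gamma(\beta,L)$ contains $2f(2\,\cdot)$ for all $f\in\Sigma(\beta,cL)$, where $c=c(\beta,\gamma)>0$. Hence, for large $L$,
$$r_n\{\Sigma_\gamma(\beta,L)\}\ge c\,n^{-\beta/(2\beta+1)}.\tag{1}$$

We write $P$ for the law of $X_1$ and $P_n$ for the empirical measure. The positive constants $c,C$, the constants implicit in $\asymp$, and the meaning of "large $n$" may depend on $p$ and the parameters of the class. They never depend on $k$ or $f$.

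## 3. Practical scope of the degree restriction

Degree one covers every estimator $n^{-1}\sum_iK_n(x,X_i)$ with a nonrandom, possibly signed, kernel. This includes the ordinary and modified gamma kernels, the generalized gamma kernels of Hirukawa and Sakudo (2015) and Igarashi and Kakizawa (2018), additive bias corrections of any order, and bandwidths that vary with $x$.

Degree $k$ covers U-statistics of order $k$ and polynomials of degree $k$ in any number of linear estimators. It also covers the average of an arbitrary procedure over blocks or subsamples of size $k$, as in subagging (Bühlmann and Yu, 2002).

Bandwidths selected from the full sample, ratios of estimators, and truncation at the sample maximum generally have degree $n$. Only the unrestricted minimax bound applies to them. The degree therefore describes the form of an estimator rather than its computational cost.

## 4. Main results

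**Theorem 1.** *Let $p\in[1,\infty)$, $\beta>0$ and $\gamma\ge0$, and let $L$ be sufficiently large, depending on $\beta$ and $\gamma$. For large $n$ and all $1\le k\le n$,*
$$r_{n,k}\{\Sigma_\gamma(\beta,L)\}\ge c\left\{n^{-\beta/(2\beta+1)}+\frac1{k^2}\Big(\frac{k^2}{n}\Big)^{s/(2s+1)}\right\}.$$

For bounded $k$, the right-hand side has order $n^{-\sigma/(2\sigma+1)}$, and this order is attained.

**Proposition 1.** *Let $p\in[1,\infty)$, $\beta>0$, $\gamma\ge0$ and $L>0$.*

*(i) One has $r_{n,1}\{\Sigma_\gamma(\beta,L)\}\le Cn^{-\sigma/(2\sigma+1)}$.*

*(ii) Assume that $\sigma<2$, and that either $p<3$, or $3\le p<4$ and $\sigma>(p-3)/(p-2)$. Then $\hat f_{n,b}$ with $b=n^{-2/(2\sigma+1)}$ attains the bound in (i).*

**Remark 1.** Let $L$ be large and $k_n=n^{o(1)}$. By these two results, estimators of degree at most $k_n$ can attain the rate $n^{-\beta/(2\beta+1)}$ on $\Sigma_\gamma(\beta,L)$ if and only if $\gamma\ge\beta-1/p$. In the range of part (ii), the ordinary gamma estimator already has the best rate among all estimators of bounded degree, so no change of kernel improves it.

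For a jump, the whole trade-off between degree and risk can be determined. Put
$$\rho_n=\max\{n^{-\beta/(2\beta+1)},\,n^{-1/p}\}.$$

**Theorem 2.** *Let $p\in[1,\infty)$ and $\beta>0$, and let $L$ be sufficiently large, depending on $\beta$. For large $n$, uniformly in $1\le k\le n$,*
$$r_{n,k}\{\Sigma_0(\beta,L)\}\asymp\rho_n+n^{-1/(p+2)}\,k^{-2(p+1)/(p+2)}.$$
*In particular, the minimax rate is $\rho_n$. It is attainable at degree $k_n$ if and only if $\liminf_n k_n/n^{\kappa}>0$, where*
$$\kappa=\min\left\{\frac{(p\beta-1)_+}{2(p+1)(2\beta+1)},\ \frac1{p(p+1)}\right\}.$$

**Remark 2.** The second term can be read as follows. A polynomial of degree $k$ that is bounded on $[0,1]$ is nearly affine on $[0,ck^{-2}]$. An estimator of degree $k$ must therefore treat a jump of height $\lambda\asymp k^{-2}$ linearly. At resolution $h$, this costs a bias $\lambda h^{1/p}$ and a stochastic error $\{\lambda/(nh)\}^{1/2}$. Balancing the two gives the stated order.

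Small jumps are indeed responsible for the polynomial size of the critical degree. Let $\Sigma_0^\delta(\beta,L)$ consist of the $f\in\Sigma_0(\beta,L)$ with $f\ge\delta$ on $(0,\tau)$.

**Proposition 2.** *Under the assumptions of Theorem 2, let $0<\delta\le1/32$. For large $n$,*
$$r_{n,k}\{\Sigma_0^\delta(\beta,L)\}\ge e^{-Ck}n^{-1/(p+2)}\ \text{ if } 1\le k\le\ln n,\qquad r_{n,k}\{\Sigma_0^\delta(\beta,L)\}\le C\rho_n\ \text{ if } k\ge C\ln n.$$
*Thus, if $p\beta>1$, the smallest degree that yields the rate $\rho_n$ on this class has order $\ln n$.*

## 5. Illustration with mirrored gamma densities

For $\alpha\ge1$ and $\theta>0$, consider the density proportional to $(\tau-x)^{\alpha-1}e^{-(\tau-x)/\theta}$ on $[0,\tau)$. With $\tau=1$, this is the example of Ouimet (2026), which satisfies the matching condition exactly when $\beta\le\alpha-1$. It belongs to $\Sigma_{\alpha-1}(\beta,L)$ for every $\beta$ once $L$ is large. On that class, linear estimators retain the classical rate exactly when $\beta\le\alpha-1+1/p$.

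For $\alpha=1$ and $\beta=2$, Theorem 2 gives the following orders over $\Sigma_0(2,L)$.

| Loss | Best linear rate | Minimax rate | Critical degree |
|---|---|---|---|
| $L^1$ | $n^{-1/3}$ | $n^{-2/5}$ | $n^{1/20}$ |
| $L^2$ | $n^{-1/4}$ | $n^{-2/5}$ | $n^{1/10}$ |
| $L^3$ | $n^{-1/5}$ | $n^{-1/3}$ | $n^{1/12}$ |
| $L^4$ | $n^{-1/6}$ | $n^{-1/4}$ | $n^{1/20}$ |

The critical degree is not monotone in $p$. Since $\kappa<1/6$ for all $(p,\beta)$, degree $\lceil n^{1/6}\rceil$ always suffices for a jump.

## 6. Discussion and future research directions

For $\gamma>0$, we have shown that Theorem 1 is sharp when $k$ is bounded or $\gamma\ge\beta-1/p$. We do not have a matching upper bound when $0<\gamma<\beta-1/p$ and $k\to\infty$.

The estimator built for Theorem 2 depends on $p$, $\beta$ and $L$, and uses the bound $\tau\le1$. It is natural to ask whether adaptation to $\beta$ raises the critical degree. Another question is the analogous trade-off for a multivariate support with an unknown boundary.

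## 7. Proofs

We use three classical inequalities of Markov and Bernstein (DeVore and Lorentz, 1993, Chapter 4). If a polynomial $Q$ of degree at most $D$ satisfies $|Q|\le B$ on $[-1,1]$, then
$$\sup_{[-1,1]}|Q'|\le D^2B,\qquad |Q'(0)|\le DB,\tag{2}$$
$$|Q(\zeta)|\le B\big(|\zeta|+\sqrt{1+|\zeta|^2}\big)^D\le Be^{D|\zeta|},\qquad\zeta\in\mathbb C.\tag{3}$$
By composing with linear functionals, these extend to polynomials with coefficients in a complex Banach space.

### 7.1 Proof of Theorem 1

Let $f_n$ have degree at most $k$ and maximal risk $R<\infty$. Put
$$h=(k^2/n)^{1/(2s+1)},\qquad\text{so that}\qquad k^{-2}h^s=k^{-1}(nh)^{-1/2}.$$
In view of (1), we must show that $R\ge ck^{-2}h^s$. If $k^2/n$ exceeds a fixed positive constant, then $k^{-2}h^s\le C/n$ and (1) suffices. Since $nh/k^2=h^{-2s}$, we may therefore assume that
$$Jh\le1/8,\qquad nh\ge64k^2.$$

Fix a $C^\infty$ density $f_0$ supported in $[0,1/4]$. For $\tau\in[1/2,1]$ and $t\in[0,1]$, let
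$$f_\tau=e_\tau/\|e_\tau\|_1,\qquad f_{t,\tau}=(1-t)f_0+tf_\tau.$$
All the $f_{t,\tau}$ belong to $\Sigma_\gamma(\beta,L)$ when $L$ is large.

**Step 1: The mean of the estimator is a polynomial.** Let $\mathcal V$ be the space of complex measurable functions bounded in modulus by a multiple of $f_1$. It contains $f_0$ and every $e_\tau$. Since $R<\infty$, the function $x\mapsto\mathsf E_{f_1}|f_n(x)|$ is in $L^p$. Wherever it is finite, define
$$\Psi_x(\mu_1,\dots,\mu_n)=\int f_n(x;y_1,\dots,y_n)\prod_{j=1}^n\mu_j(y_j)\,\mathrm dy,\qquad\mu_j\in\mathcal V.$$
For fixed arguments, this is an $L^p$ function of $x$.

The form $\Psi_x$ vanishes when $k+1$ of its arguments have integral zero. Indeed, by multilinearity we may take these arguments to be differences of two probability densities in $\mathcal V$, and the others to be probability densities. Then $\Psi_x$ is the expectation of an alternating sum of $2^{k+1}$ values of $f_n(x;\cdot)$. This sum is identically zero, because each $H_S$ ignores at least one of the $k+1$ coordinates.

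For $\mu\in\mathcal V$, let $G_x(\mu)$ be the value of $\Psi_x$ when all arguments equal $f_0+\{\mu-(\int\mu)f_0\}$. The term in braces has integral zero, so $G_x$ is a polynomial of degree at most $k$ in $\mu$. Denote its linear part by $\Lambda_x(\mu)$.

**Step 2: The linear part reproduces the endpoint.** The map $t\mapsto G_\cdot(tf_\tau)-f_{t,\tau}$ is an $L^p$-valued polynomial of degree at most $k$. For $t\in[0,1]$ it is the bias of $f_n$ at $f_{t,\tau}$, so its norm is at most $R$. Its derivative at zero is $\Lambda_\cdot(f_\tau)-f_\tau+f_0$. Since $f_0=0$ on $[1/2,1]$ and $\|e_\tau\|_1\le1$, the first inequality in (2) gives
$$\|\Lambda_\cdot(e_\tau)-e_\tau\|_{L^p[1/2,1]}\le2k^2R,\qquad\tau\in[1/2,1].\tag{4}$$

**Step 3: The linear part is small on localized functions.** For each $x$, let $\phi_x$ be a real function with
$$|\phi_x|\le1,\qquad\int\phi_x^2f_1\le h,\tag{5}$$
where $x\mapsto\phi_x$ is piecewise constant with finitely many pieces. We claim that
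$$\big\|x\mapsto\Lambda_x(\phi_xf_1)\big\|_p\le Ck\sqrt{nh}\,R.\tag{6}$$

Put $\varepsilon=(nh)^{-1/2}\le1/(8k)$. Write $\phi=\phi_x$ and $\chi=1-\sqrt{1-\phi^2}$, so that $0\le\chi\le\phi^2$ and $\phi^2+\chi^2=2\chi$. For $u,v\in\mathbb C$, define
$$t=u^2+v^2+4\varepsilon^2,\qquad z=t+2i\varepsilon u\phi+(2i\varepsilon v-4\varepsilon^2)\chi,$$
$$\Theta(u,v)(x)=G_x(zf_1)-(1-t)f_0(x)-tf_1(x).$$
Then $\Theta$ is an $L^p$-valued polynomial of degree at most $2k$ in each variable.

First take real $u,v\in[-1/4,1/4]$, so that $0<t<1/2$. By Cauchy–Schwarz, $(u\phi+v\chi)^2\le2(u^2+v^2)\chi$. Hence
$$|z|^2\le(t-4\varepsilon^2\chi)^2+8\varepsilon^2(u^2+v^2)\chi=t^2-32\varepsilon^4\chi+16\varepsilon^4\chi^2\le t^2.$$
Because $\varepsilon^2\int\chi f_1\le1/n$, the number $z_0=1-\int zf_1$ satisfies
$$1-t\le\operatorname{Re}z_0\le1-t+4/n,\qquad(\operatorname{Im}z_0)^2\le8(u^2+v^2)/n\le1/n.$$
Thus $|z_0|\le1-t+5/n\le(1-t)(1+10/n)$. The complex function $z_0f_0+zf_1$ therefore has integral one and modulus at most $(1+10/n)f_{t,1}$. Integrating $f_n(x;\cdot)-f_{t,1}(x)$ against its $n$-fold product yields
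$$|\Theta(u,v)(x)|\le e^{10}\,\mathsf E_{f_{t,1}}|f_n(x)-f_{t,1}(x)|.$$
The density $f_{t,1}$ belongs to the class and does not depend on the choice of $\phi_x$. Consequently,
$$\|\Theta(u,v)\|_p\le e^{10}R,\qquad u,v\in[-1/4,1/4].\tag{7}$$

Now move $v$ to the point $-2i\varepsilon$. By (3), for $u\in[-1/4,1/4]$,
$$\|\Theta(u,-2i\varepsilon)\|_p\le e^{10+16k\varepsilon}R\le e^{12}R.$$
At this value of $v$, one has $t=u^2$ and $z=u^2+2i\varepsilon u\phi$. The derivative of $\Theta(u,-2i\varepsilon)(x)$ at $u=0$ is therefore $2i\varepsilon\Lambda_x(\phi_xf_1)$. By the second inequality in (2), its norm is at most $8ke^{12}R$. This proves (6).

**Step 4: Conclusion.** With the convention $y_+^0=\mathbf 1_{\{y>0\}}$, let
$$\omega(y)=\sum_{l=0}^J(-1)^l\binom Jl(y-l)_+^\gamma.$$
This function vanishes for $y\le0$ and equals $y^\gamma$ on $(0,1]$. As a $J$th difference, it is $O(y^{\gamma-J})=O(1/y)$ at infinity. So it is bounded and square integrable.

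Let $\tau$ range over the points $5/8+jh$ with $1\le j\le1/(8h)$. There are at least $1/(16h)$ of them. Put $I_\tau=[\tau-h,\tau)$ and
$$\psi_\tau(x)=\omega\Big(\frac{\tau-x}h\Big)=h^{-\gamma}\sum_{l=0}^J(-1)^l\binom Jle_{\tau-lh}(x),\qquad x\ge0.$$
Then $\|\psi_\tau\|_{L^p(I_\tau)}=c_1h^{1/p}$ with $c_1=(\gamma p+1)^{-1/p}$. By (4),
$$\|\Lambda_\cdot(\psi_\tau)\|_{L^p(I_\tau)}\ge c_1h^{1/p}-2^{J+1}k^2Rh^{-\gamma}.$$
If the last term is at least $c_1h^{1/p}/2$, then $R\ge ck^{-2}h^s$, as required.

Otherwise, the left-hand side is at least $c_1h^{1/p}/2$ for every $\tau$. Set $\phi_x=c_0\psi_\tau/f_1$ for $x\in I_\tau$, and $\phi_x=0$ for all other $x$. Each $\psi_\tau$ is supported in $[0,3/4]$, where $f_1\ge4^{-\gamma}$, so (5) holds for a small constant $c_0$. Summing over the disjoint intervals $I_\tau$ shows that the left-hand side of (6) is at least a positive constant. Hence $R\ge ck^{-1}(nh)^{-1/2}=ck^{-2}h^s$. ∎

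### 7.2 Proof of Proposition 1

**Proof of (i).** For $h\in\{1,1/2,1/4,\dots\}$, split $[0,1)$ into *cells* $[jh,(j+1)h)$. Let $\Pi_h$ be the orthogonal projection onto the functions that are polynomials of degree at most $m+J$ on each cell and vanish outside $[0,1)$. Its kernel is bounded by $C/h$ and vanishes unless both arguments lie in the same cell. Thus $\Pi_h$ acts on finite measures, and it is bounded in the supremum norm of each cell. Since $f\le L$, the inequality of Rosenthal (1970), or Jensen's inequality if $p<2$, gives
$$\{\mathsf E\|\Pi_h(P_n-P)\|_p^p\}^{1/p}\le C(nh)^{-1/2}\qquad\text{if }nh\ge1/2.\tag{8}$$

Consider a cell at distance $yh$ to the left of $\tau$, with $y\ge1$. The product of the Taylor polynomials of $g$ and $e_\tau$, of degrees $m$ and $J$, approximates $f$ there within $C(h^\beta+h^\gamma y^{-2})$. At most two other cells meet $[0,\tau)$, and on them $f\le Ch^\gamma$. Therefore
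$$\|\Pi_hf-f\|_p\le C(h^\beta+h^s).\tag{9}$$
The linear estimator $\Pi_hP_n$ with $h\asymp n^{-1/(2\sigma+1)}$ proves (i).

**Proof of (ii).** Steps 3 and 4 in the proof of Theorem 1 of Ouimet (2026) contain two bounds that use only $f\le L$ and $\operatorname{supp}f\subseteq[0,1]$. For the stated $p$, $\sigma$ and $b$, the stochastic term is at most $Cn^{-1/2}b^{-1/4}$. The $L^p[3,\infty)$ norm of the bias is smaller than any power of $b$. It remains to bound the bias in $L^p[0,3]$ by $Ch^\sigma$, where now $h=\sqrt b$.

For $0<x\le3$, one has $\mathsf E\hat f_{n,b}(x)=\mathsf Ef(\xi)$, where $\xi$ is gamma distributed with shape $x/b+1$ and scale $b$. Here $\mathsf E\xi-x=h^2$ and $\mathsf E|\xi-x|^q\le C_qh^q$ for all $q>0$. Taylor's formula gives
$$|\mathsf Eg(\xi)-g(x)|\le Ch^{\beta\wedge2},\qquad\mathsf E\{g(\xi)-g(x)\}^2\le Ch^{2(\beta\wedge1)}.$$
With $y=|x-\tau|+h\le4$, we also have
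$$|\mathsf Ee_\tau(\xi)-e_\tau(x)|\le Ch^2y^{\gamma-2},\qquad\mathsf E\{e_\tau(\xi)-e_\tau(x)\}^2\le Ch^2y^{2\gamma-2}.$$
If $|x-\tau|\le h$, these two bounds follow from $e_\tau(\xi)+e_\tau(x)\le2(h+|\xi-x|)^\gamma$. Otherwise they follow from $|e_\tau'(x)|\le Cy^{\gamma-1}$ and
$$|e_\tau(\xi)-e_\tau(x)-e_\tau'(x)(\xi-x)|\le Cy^\gamma(V^2+V^{2+\gamma}),\qquad V=|\xi-x|/y.$$
The last inequality holds by Taylor's formula when $V\le1/4$, and by bounding each term separately when $V>1/4$.

Expand the increment of the product $ge_\tau$ and apply Cauchy–Schwarz to the cross term. This gives
$$|\mathsf Ef(\xi)-f(x)|\le C(h^{\beta\wedge2}+h^2y^{\gamma-2})\le C(h^\sigma+h^2y^{\sigma-2-1/p}).$$
Since $\sigma<2$, the $L^p[0,3]$ norm of the right-hand side is at most $Ch^\sigma$. ∎

### 7.3 Proof of Theorem 2

From now on $\gamma=0$ and $s=1/p$. For a cell $I$ of length $h$, define
$$\Delta_I=\mathbf 1_I\,(\Pi_{h/2}-\Pi_h),\qquad Z_I=\|\Delta_I(P_n-P)\|_\infty,\qquad n_I=nP(I).$$
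The $\Delta_I$ are the detail operators of the multiwavelets of Alpert (1993). Under $\mathsf E^*$, the measure $nP_n$ is replaced by a Poisson process with intensity $nf$. Write $|Y|_q=(\mathsf E^*|Y|^q)^{1/q}$. The following lemmas are proved in Appendix A.

**Lemma 1.** *(a) If $P(W)\le1/2$ and $Y\ge0$ depends only on the restriction of $P_n$ to $W$, then $\mathsf EY\le C\,\mathsf E^*Y$.*

*(b) If $nh\ge1$, then $|Z_I|_p\le C(1+\sqrt{n_I})/(nh)$ and $|Z_I|_p^p\le C(nh)^{-p/2}\min(n_I,1)$.*

**Lemma 2.** *For each $t\in(0,1]$, there is a polynomial $F_t$ of degree $\lceil t^{-1/2}\rceil-1$ with $F_t(0)=1$ and the following property. If $N$ is Poisson with mean $\nu\theta$, where $\nu\ge1/t$ and $0\le\theta\le L$, then for all $q\ge1$,*
$$|F_t(N/\nu)|_q\le\frac{C_q\,t}{t+\theta},\qquad|1-F_t(N/\nu)|_q\le C_q\min\Big\{1,\frac{\theta+1/\nu}t\Big\}.$$

**Lemma 3.** *Let $f\in\Sigma_0(\beta,L)$, and let $U\subseteq U'\subseteq(0,\tau)$ be intervals with $|U'|\le3|U|$. Then $\sup_{U'}f\le C\{P(U)/|U|+|U|^\beta\}$.*

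**Step 1: Lower bound.** Theorem 1 supplies every term except $n^{-1/p}$. For that term, take the uniform densities $f_1$ and $f_\tau$ with $\tau=1-1/(2n)$. Then $f_1^{\otimes n}\ge\tau^nf_\tau^{\otimes n}\ge f_\tau^{\otimes n}/2$. If an estimator has maximal risk $R$, the triangle inequality under $f_\tau$ gives $(2n)^{-1/p}\le\|f_1-f_\tau\|_p\le3R$.

**Step 2: Construction of the estimator.** If $p\beta<1$, Proposition 1(i) gives the upper bound. Assume that $p\beta\ge1$, and set
$$M=\lceil3p\rceil,\qquad d=\lceil k/(2M+1)\rceil.$$
The function $\lambda\mapsto\lambda(n\lambda)^{-1/(p+2)}$ is increasing, and it is at least $\rho_n$ at $\lambda=1$. Let $\lambda$ be the smallest number in $[d^{-2},1]$ for which
$$r:=\lambda(n\lambda)^{-1/(p+2)}\ge\rho_n.$$
Then $r$ has the order claimed in the theorem, so it suffices to achieve risk $Cr$.

Since $r\ge1/n$, we have $n\lambda\ge1$. With $h_*=(n\lambda)^{-p/(p+2)}$ and $\bar h=1/(nr^2)$, it follows that
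$$r=\lambda h_*^{1/p}=\Big(\frac\lambda{nh_*}\Big)^{1/2}\ge\frac1{nh_*},\qquad\frac1{n\lambda}\le h_*\le\bar h\le n^{-1/(2\beta+1)},\qquad\bar h^\beta\le r\le\lambda.\tag{10}$$

Let $h_0$ be the largest dyadic length not exceeding $\bar h$. Call a dyadic length $h$ a *level* if $r^p\le h\le h_0$. Every level satisfies $nh\ge1$. For a cell $I=[a,a+h)$ at level $h$, define
$$\ell=\max\{h,1/(n\lambda)\}\le\bar h,\qquad I^-=[a-\ell,a),\qquad I^+=[a+h,a+h+\ell),$$
and put $\hat\theta^\pm=P_n(I^\pm)/\ell$ and $\theta^\pm=P(I^\pm)/\ell$. For $h<h_*$, let $t_h=\lambda(h_*/h)^{1/(2p)}$. This lies in $[\lambda,1]$ because $h\ge r^p=\lambda^ph_*$. Define the weights
$$w_I=\begin{cases}F_\lambda(\hat\theta^+)^{M+1},&h\ge h_*,\\[2pt] F_\lambda(\hat\theta^+)^{M+1}\{1-F_{t_h}(\hat\theta^-)\}^M,&h<h_*.\end{cases}$$
Thus a detail is kept when there is little mass to its right and, at fine levels, enough mass to its left. The estimator is
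$$f_n=\Pi_{h_0}P_n+\sum_{\text{levels }h}\ \sum_{|I|=h}w_I\,\Delta_IP_n.$$
It is a polynomial in linear statistics, of degree at most $(2M+1)(d-1)+1\le k$.

Let $h_1$ be half the smallest level, or $h_0$ if there are no levels. Then $h_1<r^p$, $h_1\le\bar h$, and
$$f_n-f=\Pi_{h_0}(P_n-P)+(\Pi_{h_1}f-f)+\sum_{h,I}w_I\Delta_I(P_n-P)-\sum_{h,I}(1-w_I)\Delta_If.\tag{11}$$
We measure each term in the norm $(\mathsf E\|\cdot\|_p^p)^{1/p}$. By (8)–(10), the first two are at most $Cr$.

The two sums are bounded level by level. For large $n$, Lemma 1(a) applies to $W=I^-\cup I\cup I^+$. Under $\mathsf E^*$, the variables $\hat\theta^-$, $Z_I$ and $\hat\theta^+$ are independent. Lemma 2 applies with $\nu=n\ell\ge1/\lambda$, and shows in particular that $|w_I|_p\le C$.

**Step 3: Stochastic term away from the endpoint.** The $p$th power of the contribution of level $h$ to the first sum in (11) is at most
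$$Ch\sum_{|I|=h}|w_I|_p^p\,|Z_I|_p^p.\tag{12}$$
Cells with $a\ge\tau$ contribute nothing. Call $I$ *interior* if $a+h+\ell\le\tau$, and *terminal* if $a<\tau<a+h+\ell$.

For an interior cell, Lemma 3 and (10) give $f\le C(\lambda+\theta^+)$ on $W$. By Lemma 1(b) and (10),
$$|Z_I|_p\le Cr\,\frac{\lambda+\theta^+}\lambda\Big\{\frac{h_*}h+\Big(\frac{h_*}h\Big)^{1/2}\Big\}.$$
If $h\ge h_*$, Lemma 2 gives $|w_I|_p\le C\lambda/(\lambda+\theta^+)$. If $h<h_*$, we also use $\theta^-+1/\nu\le C(\lambda+\theta^+)$ and obtain
$$|w_I|_p\le C\Big(\frac\lambda{\lambda+\theta^+}\Big)^{M+1}\Big(\frac{\lambda+\theta^+}{t_h}\Big)^M\le C\,\frac\lambda{\lambda+\theta^+}\Big(\frac h{h_*}\Big)^{3/2}.$$
Hence the interior cells of level $h$ contribute at most $Cr\min(h/h_*,h_*/h)^{1/2}$ to the norm. The sum over levels is at most $Cr$.

**Step 4: Stochastic term near the endpoint.** Put $a_I=\min(n_I,1)$. We claim that, at each level,
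$$\sum_{I\text{ terminal}}a_I\,|w_I|_p^p\le C.\tag{13}$$
If $\ell=h$, there are at most two terminal cells, and (13) is clear. Otherwise $\theta^+/\lambda=nP(I^+)$. Let $A_I$ be the sum of $a_{I'}$ over the cells of the same level to the right of $I$. For a terminal cell, $I^+$ carries all the mass to the right of $I$, so $nP(I^+)\ge A_I$. Lemma 2 then gives $|w_I|_p^p\le C(1+A_I)^{-2}$. Now (13) follows by telescoping, since
$$\frac{a_I}{(1+A_I)^2}\le2\Big(\frac1{1+A_I}-\frac1{1+A_I+a_I}\Big).$$

By (12), (13) and Lemma 1(b), the terminal cells of level $h$ contribute at most $Ch^{1/p}(nh)^{-1/2}$ to the norm. If $p>2$, the sum over $h\ge1/n$ is at most $Cn^{-1/p}$. If $p\le2$, it is at most $Cn^{-1/2}\ln n$. Both bounds are at most $C\rho_n\le Cr$.

**Step 5: Bias caused by the weights.** If $\tau$ is not in the interior of $I$, then $\|\Delta_If\|_\infty\le Ch^\beta$. Such cells contribute at most $C\sum_hh^\beta\le Cr$ to the last sum in (11).

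At each level, at most one cell has $\tau$ in its interior. For that cell $\hat\theta^+=0$ almost surely, so $w_I=1$ when $h\ge h_*$. When $h<h_*$, write $F=F_{t_h}(\hat\theta^-)$, so that $1-w_I=F\sum_{j=0}^{M-1}(1-F)^j$. Lemma 2 and Cauchy–Schwarz give
$$|1-w_I|_p\le Ct_h/(t_h+\theta^-).$$
For large $n$ we have $I^-\subseteq(0,\tau)$. Lemma 3 and (10) then give $\|\Delta_If\|_\infty\le C(\theta^-+t_h)$. The cell therefore contributes at most
$$Ch^{1/p}t_h=Cr(h/h_*)^{1/(2p)},$$
and the sum over $h<h_*$ is at most $Cr$.

All four terms in (11) are thus at most $Cr$. The formula for $\kappa$ follows by comparing the two terms of the rate. ∎

### 7.4 Proof of Proposition 2

**Lower bound.** The density $f_{t,\tau}$ belongs to $\Sigma_0^\delta(\beta,L)$ when $t\ge1/32$. So the polynomial in Step 2 of Section 7.1 is still bounded by $R$ on $[1/2,1]$, and (7) still holds on $[1/8,1/4]^2$. By (3), both bounds extend to their original domains with $R$ replaced by $e^{Ck}R$. The rest of that proof is unchanged, and its conditions on $h$ hold for $k\le\ln n$ and large $n$. It gives $e^{Ck}R\ge ck^{-2}n^{-1/(p+2)}$, which is the claim after enlarging $C$.

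**Upper bound.** Use the estimator of Section 7.3 with $h_0\asymp n^{-1/(2\beta+1)}$, levels $1/n\le h\le h_0$, and
$$j=\lceil B\ln n\rceil,\qquad\ell=\max(h,j/n),\qquad w_I=(1-\hat\theta^+/A')^j,\qquad A'=\max(4L+2,2p).$$
Its degree is at most $j+1$. Put $\nu=n\ell\ge j$, $N=\nu\hat\theta^+$ and $y=pj/(A'\nu)\le1/2$. Then $|w_I|^p\le e^{-yN}$ if $N\le A'\nu$, and $|w_I|^p\le e^{N/2}$ otherwise. By the Poisson Laplace transform and (14) below,
$$|w_I|_p^p\le e^{-\nu\theta^+y/2}+e^{-\nu}\le2e^{-cj\theta^+},$$
where $c$ does not depend on $B$.

On interior cells $\theta^+\ge\delta$. For large $B$, their total contribution to the stochastic term is therefore $O(n^{-1}\ln n)$. For terminal cells, either $\ell=h$ or $j\theta^+=nP(I^+)$, so (13) and Step 4 apply as before. A cell with $\tau$ in its interior has $w_I=1$, and the other cells contribute $O(h_0^\beta)$ to the last sum in (11). Finally, (8) and (9) bound the first two terms of (11) by $C\rho_n$. ∎

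## Appendix A. Proofs of technical lemmas

**Proof of Lemma 1.** (a) The sample has the law of the Poisson process conditioned on having $n$ points. Let $N$ be the total count and $N'$ the count outside $W$. Since $N'$ is independent of the process in $W$,
$$\mathsf EY\le\mathsf E^*Y\cdot\frac{\max_j\mathsf P^*(N'=j)}{\mathsf P^*(N=n)}.$$
The mean of $N'$ is at least $n/2$, so the ratio is bounded by Stirling's formula.

(b) The variable $nhZ_I$ is at most a sum of a bounded number of terms $|Y|$, where $Y=n\int_I\varphi\,\mathrm d(P_n-P)$ and $|\varphi|\le C$. Under $\mathsf E^*$, each $Y$ is centered, and its cumulant of order $j\ge2$ is at most $C^jn_I$ in modulus. If $n_I\ge1$, the moment–cumulant formula gives $\mathsf E^*Y^{2j}\le C_jn_I^j$, and hence $\mathsf E^*|Y|^p\le Cn_I^{p/2}$. If $n_I<1$, the bound $|Y|\le C\{nP_n(I)+n_I\}$ gives $\mathsf E^*|Y|^p\le Cn_I$. Both assertions follow, since $n_I\le Lnh$ and $nh\ge1$. ∎

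**Proof of Lemma 2.** Let $A=4L+2$ and $D=\lceil t^{-1/2}\rceil$, and let $T_D$ be the Chebyshev polynomial of degree $D$. Take the Fejér polynomial
$$F_t(u)=\frac{A\{1-T_D(1-2u/A)\}}{2D^2u},\qquad\text{so that}\qquad F_t(A\sin^2\vartheta)=\frac{\sin^2D\vartheta}{D^2\sin^2\vartheta}.$$
It has degree $D-1\le t^{-1/2}\le\sqrt\nu$, and $F_t(0)=1$. On $[0,A]$,
$$0\le F_t(u)\le\min(1,At/u)\le\frac{(1+A)t}{t+u},\qquad1-F_t(u)\le\min(1,u/t),$$
where the last bound comes from (2). Moreover,
$$\mathsf P^*(N\le\nu\theta/2)\le e^{-\nu\theta/8}\le C_q\{t/(t+\theta)\}^q,\qquad|N/\nu|_q\le C_q(\theta+1/\nu).$$
These facts give both assertions on the event $\{N\le A\nu\}$.

On the complement, (3) gives $|F_t(N/\nu)|\le\{4N/(A\nu)\}^{\sqrt\nu}\le\exp(2\sqrt{N/A})$. Hence $(1+|F_t(N/\nu)|)^q\le C_qe^{N/2}$. Also,
$$\mathsf E^*\big[e^{N/2}\mathbf 1_{\{N>A\nu\}}\big]\le e^{-A\nu/2}e^{(e-1)\nu\theta}\le e^{-\nu}.\tag{14}$$
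The complement thus adds at most $C_qe^{-\nu/q}\le C_q/\nu$ to either norm. This is absorbed in the stated bounds, because $1/\nu\le t\le1$ and $\theta\le L$. ∎

**Proof of Lemma 3.** A Taylor polynomial $Q$ of degree $m$ satisfies $|f-Q|\le C|U|^\beta$ on $U'$. By rescaling and the equivalence of norms on polynomials of degree at most $m$,
$$\sup_{U'}|Q|\le\frac C{|U|}\int_U|Q|\le C\Big\{\frac{P(U)}{|U|}+|U|^\beta\Big\}.$$
The claim follows from the triangle inequality. ∎
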